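# Topological Certification Delay for Cooperative Games with Coupled Hard Constraints and Private Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that estimate a coupled constraint from different data must still execute one safe joint action. We study how much data this takes in a fixed finite cooperative game with a safe fallback and a comparator margin. Rewards are continuous, and each unknown constraint is affine in one block of a polyhedral parameter set. Agents share a random seed and receive action-independent Gaussian measurements through an arbitrary fixed communication pattern. Let $\delta\to0$ be the permitted violation probability. For all but finitely many loss tolerances, the required number of measurements is bounded, of order $\log(1/\delta)$, of order $\delta^{-2/j}$ for an integer $j$, or infinite. The polynomial rates are tight up to constants for one block and up to one logarithm otherwise. Consequently, limiting minimax regret per episode is a step function of the safety exponent. When agents measure a common parameter and do not communicate, $j$ is the dimension of a topological obstruction. Every $j$ then occurs with two agents, the steps can encode asynchronous crash tolerance, and distinguishing logarithmic from polynomial delay is undecidable.

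## 1 Introduction

Two robots gripping one object can each act sensibly on its own estimate and still be unsafe together. Liu and Shi [1] show how to learn under such coupled instantaneous constraints without violating them. In their analysis, a central trainer gives every agent the same estimates, and communication suffices to implement the resulting plan. Given informative measurements, the time spent certifying good actions grows only logarithmically in $1/\delta$. They leave open what safe value and regret remain when communication is too weak for exact joint optimization.

We answer this question to leading order in a decentralized version of their auxiliary-measurement model. The game is finite and fixed, with a known fallback and a comparator margin. Its unknown parameter consists of blocks ranging over polyhedra. Rewards are continuous, and each constraint is affine in one block. Gaussian sensors measure blocks regardless of the actions taken, and each sensor reaches a prescribed group of agents. The agents share a random seed, but no trainer or implementable optimizer is assumed.

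Our first result classifies the cost of safety in every such game. If the parameter set has dimension $d$, the game determines numbers
$$\Lambda_0\le\Lambda_1\le\dots\le\Lambda_d\le\Lambda_\infty .$$
A loss tolerance strictly between $\Lambda_{j-1}$ and $\Lambda_j$ requires $\delta^{-2/j}$ measurements, up to one logarithm. No other polynomial rates occur away from these thresholds. Over $K$ episodes, for every noninteger $\beta>0$,
$$\frac{\text{minimax regret at violation probability }K^{-\beta/2}}{K}\;\longrightarrow\;\Lambda_{\min\{\lfloor\beta\rfloor,d\}}.$$
A stricter safety requirement thus costs nothing in the limit until $\beta$ crosses an integer, where the attainable value can drop by a constant.

Our structural results concern agents that measure one common parameter and do not communicate. The number $\Lambda_j$ then depends on which safe product policies can be chosen continuously over a $j$-dimensional skeleton of the parameter set. For example, two robots gripping a rod of unknown orientation need $\Theta(\log(1/\delta))$ measurements in the plane and $\Theta(1/\delta)$ in space. The difference comes from the hairy ball theorem. We also encode colorless distributed tasks as two-agent games in which $\Lambda_j=0$ exactly when the task tolerates $j$ crashes.

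Constants depend on the game and the tolerance. The results concern information requirements and make no claim of computational efficiency.

## 2 Related Work

**Instantaneous safety.** Single-agent methods certify actions with confidence bounds [2, 3], and Liu and Shi [1] combine such certificates across overlapping scopes. The impossibility results in [1, 4, 5] for unknown constraints arise because safe actions reveal too little. The obstructions in Section 5.1 persist even though every agent can estimate the entire model consistently. The communication example of [1] is a zero-dimensional instance of our model.

**Coordination and replicability.** The closest learning results concern multi-player bandits. Bubeck and Budzinski [6] and Bubeck, Budzinski, and Sellke [7] avoid collisions without communication by randomizing and padding decision boundaries. Topological lower bounds for that problem appear in [6, 8]. These works treat one known constraint. Replicable learning requires identical outputs from independent samples, at a cost quadratic in the inverse disagreement probability [9]. This corresponds to $j=1$ here. Lower bounds for list replicability exploit continuity of an algorithm's output law [10, 11], an idea used in Proposition 5.5.

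**Topology and fault tolerance.** Asynchronous solvability has a topological characterization [12–14] and is undecidable [15, 16]. We use both facts as published. Pushing points onto a skeleton from random centers goes back to Federer and Fleming [17]. Restricting maps to generic skeleta is central to the topology of Sobolev maps [18]. Our two bounds adapt these ideas to noisy decentralized decisions. The task encoding uses Dowker's incidence relation [19].

## 3 Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$, and let $\Delta(\mathcal X)$ be the distributions on $\mathcal X$. Unmarked norms are maximum norms. A polyhedron is a finite union of compact convex polytopes. Ties are broken lexicographically. Positive constants $c,C$ never depend on the horizon $K$, noise level $\sigma$, or violation probability $\delta$.

### 3.1 Cooperative decisions and hard safety

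There are $N$ agents with finite action sets $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. A joint action $\mathbf a$ has reward $r(\theta,\mathbf a)\in[0,1]$. It is *safe at* $\theta$ if $g_\ell(\theta,\mathbf a)\le0$ for all $\ell\in[m]$. These functions are known, and $\theta\in\Theta$ is unknown.

**Assumption 3.1** (Block model)**.** The parameter set is a product $\Theta=\Theta_1\times\dots\times\Theta_B$ of nonempty polyhedra, with total dimension $d$. Each constraint is affine in a single block and independent of the others. Each $r(\cdot,\mathbf a)$ is continuous.

Let $S(\theta)$ contain the actions that are safe throughout some neighborhood of $\theta$ in $\Theta$. Let $V^\star(\theta)$ be the largest reward of an action safe at $\theta$.

**Assumption 3.2** (Fallback and comparator margin)**.** A known action $\mathbf a^0$ is safe at every parameter. Performance is evaluated on a nonempty set $\Theta^\star\subseteq\Theta$ that is a finite union of products of polyhedra, one factor per block. At each $\theta\in\Theta^\star$, some optimal safe action belongs to $S(\theta)$.

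One example is the set where every constraint value has magnitude at least a fixed positive margin. Safety is required on all of $\Theta$. Define
$$\operatorname{gap}(\theta,\mathbf a)=[V^\star(\theta)-r(\theta,\mathbf a)]_+ .$$
This function is continuous on $\Theta^\star$. Indeed, closed constraints make $V^\star$ upper semicontinuous, and Assumption 3.2 gives lower semicontinuity.

### 3.2 Sensors and communication

**Assumption 3.3** (Sensor feedback)**.** There are finitely many sensors. Sensor $q$ has a block $b(q)$ and an audience $C_q\subseteq[N]$. After each episode it sends its audience $\theta_{b(q)}$ plus fresh independent standard Gaussian noise. An agent's action depends only on the readings it has received and on a shared random seed independent of the noise.

A central trainer corresponds to $C_q=[N]$. If readings are relayed over a directed graph, or for at most $R$ hops, the audience is the set of agents reached. Agents receive raw readings, so the lower bounds also cover any processing along the way.

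### 3.3 Safe value, delay, and regret

A *policy at noise $\sigma$* chooses one joint action from readings $Y_q=\theta_{b(q)}+\sigma\xi_q$, with independent standard Gaussian $\xi_q$. It obeys the information restrictions of Assumption 3.3. Its *risk* and *loss* are
$$\sup_{\theta\in\Theta}\mathbb P_\theta(\mathbf a\text{ is unsafe at }\theta),\qquad \sup_{\theta\in\Theta^\star}\mathbb E_\theta\operatorname{gap}(\theta,\mathbf a).$$
Let $\mathcal L(\sigma,\delta)$ be the infimal loss at risk at most $\delta$. This is the safe value lost when agents act on noisy local observations.

Averaging $L$ readings gives $\sigma=L^{-1/2}$ and discards no information. The *certification delay* $D(\epsilon,\delta)$ is the least integer $L\ge1$ at which some policy has loss at most $\epsilon$ and risk at most $\delta$. It is infinite if there is none.

Finally, define
$$\operatorname{Reg}^\star(K,\delta)=\inf\ \sup_{\theta\in\Theta^\star}\mathbb E_\theta\sum_{k=1}^K\operatorname{gap}(\theta,\mathbf a^k).$$
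The infimum is over learners that, at every $\theta\in\Theta$, execute only safe actions with probability at least $1-\delta$.

### 3.4 Examples and structural limits

**Markov games.** In the episodic model of [1] with finite message alphabets, regard an agent's local program as its action. Suppose the kernels are continuous in $\theta$ and their supports do not depend on $\theta$. The normalized value of a protocol is then continuous. Impose each instantaneous constraint at the states that the protocol can reach, and set it to $-1$ elsewhere. By compactness, an unsafe protocol causes a violation with probability bounded below, so the two notions of risk differ by a constant factor. Our results apply under Assumptions 3.1–3.3, which require programs to be chosen from sensor data alone.

**Agreement on a path.** Suppose neighboring agents must choose equal binary actions and the reward is $1-|a_1-\theta|$. Taking $\Theta=\{0,1\}$ and one sensor at agent 1 gives the communication example of [1]. Taking $\Theta=[0,1]$ and one sensor per agent gives a replicable decision problem.

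**Gripping a rod.** Two agents privately measure an axis $\theta\in\Theta=\Theta^\star=\partial[-1,1]^n$, where $n\ge2$. Each waits or pushes in a direction from a finite Euclidean $\frac1{16\sqrt n}$-net of the unit sphere. Joint waiting is safe, and pushing alone is unsafe. A joint push is safe when
$$|\langle\theta,a_1\rangle|\le\tfrac14,\qquad |\langle\theta,a_2\rangle|\le\tfrac14,\qquad \langle a_1,a_2\rangle\le-\tfrac12.\tag{1}$$
The reward is one if agent 1 pushes and zero otherwise.

## 4 Safe Learning by Shared Rounding

The algorithm rounds every estimate toward a low-dimensional part of the parameter set. It then applies a rule that needs to be safe only near that part.

### 4.1 Meshes and robust rules

A *mesh* $\mathcal T$ consists of a triangulation of each block. Its cells are products of closed simplices. We require every $g_\ell(\cdot,\mathbf a)$ to have constant sign on the relative interior of each cell, and $\Theta^\star$ to be a union of cells. Arbitrarily fine meshes are obtained by cutting along the defining hyperplanes, triangulating, and subdividing.

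The *skeleton* $\mathcal T^{(j)}$ is the union of cells of dimension at most $j$. The *carrier* of $\theta$ is the smallest cell containing it. Write $z\preceq\theta$ when $z$ lies in that carrier. Then
$$z\preceq\theta\quad\Longrightarrow\quad S(z)\subseteq S(\theta).\tag{2}$$
Indeed, an action in $S(z)$ is safe at $(1-t)z+t\theta$ for small $t>0$. This point has the same constraint signs as $\theta$. The argument also applies to every $\theta'$ near $\theta$, since $\theta\preceq\theta'$.

A *rule* is a Borel map $f:\prod_q\Theta_{b(q)}\to\mathcal A$ whose $i$th component uses only sensors with $i\in C_q$. Write $\|y-x\|=\max_q\|y_q-x_{b(q)}\|$, and let $f[x]$ be the output on exact readings of $x$. A rule is *robust on* $X\subseteq\Theta$ if some $\kappa>0$ satisfies
$$x\in X,\quad \theta\in\Theta,\quad \|y-x\|\le\kappa,\quad\|\theta-x\|\le\kappa\quad\Longrightarrow\quad f(y)\text{ is safe at }\theta.$$

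For $0\le j\le d$, define
$$\Lambda_j(\mathcal T)=\min_\mu\ \max_{v\in\mathcal T^{(0)}\cap\Theta^\star}\mathbb E_{f\sim\mu}\operatorname{gap}(v,f[v]),\qquad \Lambda_j=\sup_{\mathcal T}\Lambda_j(\mathcal T),\tag{3}$$
where $\mu$ ranges over finite mixtures of rules robust on $\mathcal T^{(j)}$. The constant fallback is such a rule. Only finitely many vectors $(f[v])_v$ exist, so $\Lambda_j(\mathcal T)$ is the value of a finite zero-sum game. Define $\Lambda_\infty(\mathcal T)$ and $\Lambda_\infty$ likewise, using rules whose outputs are all safe at every parameter.

These quantities are nondecreasing in $j$ and involve no noise. Let $\operatorname{osc}(\mathcal T)$ be the largest oscillation of any $\operatorname{gap}(\cdot,\mathbf a)$ on a cell in $\Theta^\star$. Appendix B.2 shows that, for $j\le d$,
$$\Lambda_j(\mathcal T)\le\Lambda_j\le\Lambda_j(\mathcal T)+\operatorname{osc}(\mathcal T).\tag{4}$$

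### 4.2 Rounding and commitment

For $x\in\Theta_b$, let $t_v(x)$ be its barycentric coordinate at a vertex $v$ of that block. Put $h=1/(4d+4)$. The seed supplies independent offsets $u_v$, uniform on $[0,h]$, for all vertices of all blocks. Define scores $s_v(x)=t_v(x)+u_v$. Within a block, order them as $s_{(1)}\ge s_{(2)}\ge\cdots$, padding with $-\infty$.

Fix a width $w\in(0,h]$. The general algorithm uses $w(x)=w$. When $B=1$ and $j<d$, we can instead use the *adaptive width*
$$w(x)=\min\{w,\ s_{(1)}(x)-s_{(j+2)}(x)\}.$$
In either case, set
$$\omega_v(x)=[s_v(x)-s_{(1)}(x)+w(x)]_+,\qquad Z(x)=\frac{\sum_v\omega_v(x)\,v}{\sum_v\omega_v(x)}.\tag{5}$$
If $w(x)=0$, let $Z(x)$ be a top-scoring vertex.

**Algorithm 1** SKELETON-COMMIT

*Input:* A mesh, a level $j$, an optimal mixture $\mu$ in (3), a width $w$, and a sample size $L$.

1. **Draw:** use the seed to select $f\sim\mu$ and, independently, the offsets.
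2. **Observe:** execute $\mathbf a^0$ for $L$ episodes.
3. **Estimate:** for each received sensor $q$, let $\widehat y_q$ be a nearest point of $\Theta_{b(q)}$ to its average reading.
4. **Commit:** execute $f\big((Z(\widehat y_q))_q\big)$ in all remaining episodes.

## 5 Theoretical Guarantees

**Theorem 5.1** (Classification of certification delay)**.** *Fix a game satisfying Assumptions 3.1–3.3 and a tolerance $\epsilon>0$. The following hold for all sufficiently small $\delta$.*

1. *If $\epsilon<\Lambda_0$, then $D(\epsilon,\delta)=\infty$.*
2. *If $\Lambda_{j-1}<\epsilon<\Lambda_j$ with $1\le j\le d$, then*
$$c\,\delta^{-2/j}\le D(\epsilon,\delta)\le C\,\delta^{-2/j}\log(1/\delta).$$
*When $B=1$, the logarithm can be removed.*
3. *If $\Lambda_d<\epsilon<\Lambda_\infty$, then $D(\epsilon,\delta)=\Theta(\log(1/\delta))$.*
4. *If $\epsilon>\Lambda_\infty$, then $D(\epsilon,\delta)=O(1)$.*

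*Algorithm 1 attains the upper bounds.*

Behind this classification is a self-improvement property. Policies with risk $o(\sigma^j)$ can be replaced by policies with risk of order $\sigma^{j+1}$, up to logarithms, at arbitrarily small extra loss. *Proof sketch.* A $j$-dimensional skeleton is covered by $O(\sigma^{-j})$ balls of radius $\sigma$. Evaluating a policy of risk $o(\sigma^j)$ on a random table of readings therefore gives a rule robust on the whole skeleton. Conversely, rounding leaves that skeleton only when $j+1$ near-ties occur together. The full proof is in Appendices A and B.

**Corollary 5.2** (Regret staircase)**.** *Under Assumptions 3.1–3.3, every noninteger $\beta>0$ satisfies*
$$\lim_{\sigma\to0}\mathcal L(\sigma,\sigma^\beta)=\lim_{K\to\infty}\frac{\operatorname{Reg}^\star(K,K^{-\beta/2})}{K}=\Lambda_{\min\{\lfloor\beta\rfloor,d\}}.$$
*If $\Lambda_{j-1}=0<\Lambda_j$ for some $1\le j\le d$, then for all $K$ and all sufficiently small $\delta$,*
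$$\operatorname{Reg}^\star(K,\delta)\ge c\min\{K,\delta^{-2/j}\}.$$
*If also $B=1$, then $\operatorname{Reg}^\star(K,\delta_K)=o(K)$ exactly when $K^{j/2}\delta_K\to\infty$.*

*Proof sketch.* A random episode of a learner is a policy, and a policy becomes a learner by committing to its action. The full proof is in Appendix B.3.

**Centralized specialization.** Suppose every block has a sensor received by all agents. They can round these readings to the vertex $v$ with the largest barycentric coordinate in each block. They play an optimal action in $S(v)$, or the fallback if $v\notin\Theta^\star$. This rule is robust on $\Theta$ by (2). Hence $\Lambda_d=0$, which agrees with the logarithmic dependence on $1/\delta$ in [1].

**Path examples.** Suppose no sensor reaches every agent. Changing one reading cannot turn one common action into the other. The two-point example therefore has $\Lambda_0=1/2$, the value gap found in [1]. The interval example has $\Lambda_0=0$ and $\Lambda_1=1/2$, so its delay is $\Theta(\delta^{-2})$ for $0<\epsilon<1/2$.

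### 5.1 Continuous selections and fault tolerance

Call the agents *isolated* if $B=1$ and each agent has one sensor, received by nobody else. Let $\mathcal M(\theta)\subseteq\prod_i\Delta(\mathcal A_i)$ contain the product distributions supported in $S(\theta)$. A *safe selection* on $X$ is a continuous map $p$ with $p(x)\in\mathcal M(x)$ for every $x\in X$.

Let $p$ be a safe selection on $\mathcal T^{(j)}$ with $j\ge1$. For any $\theta$, choose a vertex $v\preceq\theta$. Let $W_p(\theta)$ contain the pure joint actions in the path component of $p(v)$ in $\mathcal M(\theta)$. By (2), $p$ maps all edges of the carrier into $\mathcal M(\theta)$. Thus $W_p(\theta)$ depends only on the carrier, and only finitely many maps $W_p$ occur.

**Theorem 5.3** (Topological formula)**.** *Under Assumptions 3.1–3.3 with isolated agents, $\Lambda_0=0$. For any one mesh $\mathcal T$ and $1\le j\le d$,*
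$$\Lambda_j=\min_\mu\ \sup_{\theta\in\Theta^\star}\ \mathbb E_{p\sim\mu}\min_{\mathbf a\in W_p(\theta)}\operatorname{gap}(\theta,\mathbf a),\tag{6}$$
*where $\mu$ ranges over finite mixtures of safe selections on $\mathcal T^{(j)}$.*

This gives a design condition for isolated agents. Suppose that switching any one agent to its fallback component always preserves safety. Each $\mathcal M(\theta)$ is then connected, so the constant fallback selection gives $\Lambda_d=0$. *Proof sketch.* Partitions of unity turn robust rules into selections, and most likely actions reverse the construction. Near each vertex of a fine subdivision, a selection can be moved to the best action in its component. The full proof is in Appendix C.1.

A *colorless task* consists of finite simplicial complexes $\mathcal I,\mathcal O$ and an inclusion-preserving map $\Phi$ from simplices of $\mathcal I$ to nonempty subcomplexes of $\mathcal O$. It *tolerates $j$ crashes* if it has a $j$-resilient asynchronous read/write protocol for more than $j$ processes.

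**Theorem 5.4** (Two-agent obstructions)**.** *The following hold for games satisfying Assumptions 3.1–3.3 with two isolated agents, rewards independent of $\theta$, and $\Theta^\star=\Theta$.*

1. *For $\epsilon\in(0,1)$, the rod game has delay $\Theta(\log(1/\delta))$ when $n$ is even and $\Theta(\delta^{-2/(n-1)})$ when $n$ is odd.*
2. *From a colorless task with connected input complex of dimension $d\ge1$, one can construct a game with the following property for $1\le j\le d$. If the task tolerates $j$ crashes, then $\Lambda_j=0$. Otherwise $\Lambda_j=1$.*
3. *Every sequence $0=\lambda_0\le\lambda_1\le\dots\le\lambda_d\le1$ with $d\ge1$ equals $(\Lambda_0,\dots,\Lambda_d)$ for a game on a $d$-simplex.*
4. *For rational games on a triangle, it is undecidable whether $D(1/2,\delta)$ is $\Theta(\log(1/\delta))$ or $\Theta(1/\delta)$, even given that one of these holds.*

*Proof sketch.* A pushing selection for the rod yields a nonvanishing tangent field. For a task, one agent names an output vertex and the other names a permitted simplex containing it. Set agreement and loop agreement then give the last two statements. The full proof is in Appendix D.

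**Proposition 5.5** (Necessity of shared randomness)**.** *Under Assumptions 3.1–3.3, suppose the agents are isolated and $d\ge1$. Restrict the shared seed to $M$ equally likely values, and allow arbitrary private randomness. At every noise level $\sigma>0$, a policy with risk at most $\delta$ has loss at least*
$$\Lambda_d-N|\mathcal A|(M\delta)^{1/N}.$$

A fixed improvement on $\Lambda_d$ therefore needs $\log_2(1/\delta)-O(1)$ shared bits, however much data is available. *Proof sketch.* Given the seed, the action law is a continuous product distribution. Removing unlikely actions makes it a safe selection. The full proof is in Appendix C.2.

## 6 Conclusion

In the block model with action-independent Gaussian sensors, decentralization can replace logarithmic certification delay by one of the powers $\delta^{-2/j}$. The levels $\Lambda_j$ determine both the exponent and the limiting safe value. For isolated agents, they record obstructions to choosing safe product policies continuously.

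Several cases remain open. We have not determined the delay at the threshold tolerances, the limiting loss at integer exponents $\beta\le d$, or whether the logarithm for several blocks is necessary. Feedback that depends on other agents' actions permits signaling and needs a separate lower bound.

## A Proofs of the Upper Bounds

### A.1 Properties of the rounding map

Fix a mesh. Barycentric coordinates are continuous and piecewise affine on a compact polyhedron, hence Lipschitz. So are the scores, their finite order statistics, $w(x)$, and the weights in (5). The constants do not depend on the offsets or on $w$.

**Lemma A.1** (Rounding)**.** *For $x,x'\in\Theta_b$, either choice of width, and $i\ge1$:*

1. *$Z(x)$ lies in the carrier of $x$. Its own carrier has dimension at least $i$ only if $s_{(1)}(x)-s_{(i+1)}(x)<w(x)$.*
2. *If $w(x)>0$, then $\|Z(x')-Z(x)\|\le C\|x'-x\|/w(x)$.*
3. *For all $t\ge0$, $\mathbb P\big(s_{(1)}(x)-s_{(i+1)}(x)\le t\big)\le Ct^i$.*

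*Proof.* Some barycentric coordinate is at least $4h$, so $s_{(1)}\ge4h$. Any vertex used by $Z(x)$ has score at least $3h$, and therefore $t_v(x)\ge2h>0$. A carrier of dimension at least $i$ requires $i+1$ positive weights. This proves part 1.

For nonzero nonnegative vectors,
$$\Big\|\frac{\omega}{\|\omega\|_1}-\frac{\omega'}{\|\omega'\|_1}\Big\|_1\le\frac{2\|\omega-\omega'\|_1}{\|\omega\|_1}.$$
If $\omega'=0$, the right side is two, so the bound holds with any probability vector in its place. Since $\|\omega(x)\|_1\ge w(x)$, part 2 follows.

The event in part 3 requires $i+1$ scores within $t$ of one another. Fix their vertices and condition on one offset. Each of the other $i$ offsets independently falls in the required interval with probability at most $2t/h$. Sum over the finitely many vertex sets. □

### A.2 Risk and loss of the algorithm

**Proposition A.2** (Achievability)**.** *Let $j\in\{0,\dots,d,\infty\}$ and $\epsilon>\Lambda_j(\mathcal T)+\operatorname{osc}(\mathcal T)$. For sufficiently small $\delta$, some policy has loss at most $\epsilon$ and risk at most $\delta$ whenever $\sigma^{-2}\ge Cn_j(\delta)$, where*
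$$n_j(\delta)=\begin{cases}\delta^{-2/(j+1)}\log(1/\delta),&j<d,\ B>1,\\ \delta^{-2/(j+1)},&j<d,\ B=1,\\ \log(1/\delta),&j=d,\\ 1,&j=\infty.\end{cases}$$

*Proof.* Use the action selected by Algorithm 1, with $Y_q$ as the average reading. Let $\kappa$ be a robustness radius common to the finitely many rules in $\mu$. Put $\Xi=\max_q\|\xi_q\|$. Nearest-point projection gives $\|\widehat y-\theta\|\le2\sigma\Xi$, so every score has error at most $C_0\sigma\Xi$.

*Loss.* Fix $\theta\in\Theta^\star$, and let $v$ consist of its top-scoring vertices. Then $v\preceq\theta$, so $v\in\Theta^\star$. Also, $v$ is independent of $f$.

By Lemma A.1, the top score leads by at least $2w$ in every block with probability at least $1-Cw$. If in addition $C_0\sigma\Xi\le w/2$, every estimate rounds exactly to its component of $v$. The action is then $f[v]$. Thus the loss is at most
$$\Lambda_j(\mathcal T)+\operatorname{osc}(\mathcal T)+Cw+\mathbb P(C_0\sigma\Xi>w/2).\tag{7}$$

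*Risk with fixed width.* Fix any $\theta\in\Theta$ and put $z=(Z(\theta_b))_b$, so that $z\preceq\theta$. Suppose $z\in\mathcal T^{(j)}$ and the rounded estimates are within $\kappa$ of $z$. Robustness puts the action in $S(z)$, and (2) makes it safe at $\theta$.

If $z\notin\mathcal T^{(j)}$, there are nonnegative integers $i_b$ with sum $j+1$ such that each $z_b$ has carrier dimension at least $i_b$. The offsets are independent across blocks. Lemma A.1 therefore bounds the risk by
$$\mathbb P(C_1\sigma\Xi>\kappa w)+Cw^{j+1}\mathbf 1\{j<d\}.\tag{8}$$

For $j<d$, take $w=c\delta^{1/(j+1)}$. For $j=d$, take $w$ to be a sufficiently small constant. Gaussian tails make the probabilities in (7) and (8) at most $\delta/2$ once $\sigma^{-2}\ge Cw^{-2}\log(1/\delta)$. Both requirements then hold for small $\delta$. For $j=\infty$, the risk is zero, and it suffices to make $w$ and then $\sigma$ small in (7).

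*Risk with adaptive width.* Let $B=1$ and $j<d$, and fix a sufficiently small constant $w$. Lemma A.1 now gives $Z(\theta)\in\mathcal T^{(j)}$ always. It also gives $\mathbb P(w(\theta)\le t)\le Ct^{j+1}$ for all $t\ge0$, after enlarging $C$ to cover $t\ge w$.

A violation requires $w(\theta)\le C_1\sigma\Xi/\kappa$. Since the offsets are independent of the noise, the risk is at most
$$C\sigma^{j+1}\,\mathbb E\,\Xi^{j+1}=O(\sigma^{j+1}).$$
Together with (7), this proves the remaining case. □

## B Proofs of the Lower Bounds and Main Guarantees

### B.1 From a low-risk policy to a robust rule

**Proposition B.1** (Converse)**.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $\sigma\in(0,1]$, $\delta\ge0$, and $0\le j\le d$,*
$$\mathcal L(\sigma,\delta)\ge\Lambda_j-\eta-C\delta\sigma^{-j},\qquad \mathcal L(\sigma,\delta)\ge\Lambda_\infty-\eta-\delta e^{C/\sigma^2}.$$

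*Proof.* Fix the level $j$ and a mesh with $\Lambda_j(\mathcal T)\ge\Lambda_j-\eta/2$. Choose $A$ with $\mathbb P(\Xi>A)\le\eta/2$. Let $\pi(U,Y)$ be a policy with seed $U$ and risk at most $\delta$.

*A random table.* In each block, take a maximal $\sigma$-separated set and add the mesh vertices. Call the result $G_b$, and let $\nu_b$ be the nearest-point map onto it. This map moves points by at most $\sigma$ and fixes the vertices. Every ball of radius $3\sigma$ contains at most $C$ points of $G_b$.

For each sensor $q$ and each $x\in G_{b(q)}$, independently draw
$$X_{q,x}\sim\mathcal N(x,\sigma^2I)\quad\text{conditioned on}\quad\|X_{q,x}-x\|\le A\sigma.$$
Draw $U$ independently, and define
$$f(y)=\pi\big(U,(X_{q,\nu_{b(q)}(y_q)})_q\big).$$
Each realization is a rule, and only finitely many rules can occur. At a vertex $v$, the table entries used have total variation distance at most $\eta/2$ from genuine readings of $v$. Therefore
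$$\mathbb E\operatorname{gap}(v,f[v])\le\operatorname{loss}(\pi)+\eta/2\qquad(v\in\mathcal T^{(0)}\cap\Theta^\star).\tag{9}$$

*Change of measure.* Let $n$ be the total dimension of all readings. Consider a tuple $x=(x_q)_q$ of net points with $\|x-\theta\|\le R\sigma$. On its support, the density of $(X_{q,x_q})_q$ is at most $2(2\pi\sigma^2)^{-n/2}$. The density of genuine readings of $\theta$ there is at least $(2\pi\sigma^2)^{-n/2}e^{-n(A+R)^2/2}$. If $\mathbf a$ is unsafe at $\theta$, it follows that
$$\mathbb P(f(x)=\mathbf a)\le2e^{n(A+R)^2/2}\,\delta.\tag{10}$$

*Robustness.* For $j\le d$, cover $\mathcal T^{(j)}$ by at most $C\sigma^{-j}$ balls of radius $\sigma$. Consider a center $o$ and an action $\mathbf a$ that is unsafe somewhere within $2\sigma$ of $o$. Fix one such parameter $\theta_{o,\mathbf a}$.

If robustness with $\kappa=\sigma$ fails, then for some such pair $(o,\mathbf a)$, a net tuple within $3\sigma$ of $o$ produces $\mathbf a$. There are at most $C$ such tuples per center, and each is within $5\sigma$ of $\theta_{o,\mathbf a}$. By (10), robustness fails with probability at most $C\delta\sigma^{-j}$.

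Replace $f$ by the constant fallback on this event. Its law is now admissible in (3), and (9) gives
$$\Lambda_j(\mathcal T)\le\operatorname{loss}(\pi)+\eta/2+C\delta\sigma^{-j}.$$

For $j=\infty$, fix an unsafe parameter for each action that has one. Apply (10) with $R=\operatorname{diam}(\Theta)/\sigma$ to all $O(\sigma^{-n})$ net tuples. Except with probability $\delta e^{C/\sigma^2}$, every output of $f$ is safe everywhere. The same replacement completes the proof. □

### B.2 Proof of Theorem 5.1 and inequality (4)

If $\epsilon>\Lambda_j$, uniform continuity provides a mesh with $\operatorname{osc}(\mathcal T)<\epsilon-\Lambda_j$. Proposition A.2 gives
$$D(\epsilon,\delta)\le Cn_j(\delta).\tag{11}$$
Applying this at levels $j-1$, $d$, and $\infty$ proves the upper bounds.

Now let $\epsilon<\Lambda_j$, and suppose $L$ readings suffice. Apply Proposition B.1 with $\eta=(\Lambda_j-\epsilon)/2$. For $j\le d$, it gives $\delta L^{j/2}\ge c$. This is impossible for small $\delta$ when $j=0$, and it gives $L\ge c\delta^{-2/j}$ otherwise. For $j=\infty$, it gives $\delta e^{CL}\ge c$. These are the lower bounds.

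For (4), put $\delta=\sigma^{j+1/2}$ and let $\sigma\to0$. The condition of Proposition A.2 eventually holds, while $\delta\sigma^{-j}\to0$. Hence
$$\Lambda_j\le\liminf_{\sigma\to0}\mathcal L(\sigma,\sigma^{j+1/2})\le\Lambda_j(\mathcal T)+\operatorname{osc}(\mathcal T).$$
The other inequality holds by definition. □

### B.3 Proof of Corollary 5.2

We first show that
$$K\,\mathcal L(K^{-1/2},\delta)\le\operatorname{Reg}^\star(K,\delta)\le D(\epsilon,\delta)+\epsilon K.\tag{12}$$
For the upper bound, use the fallback while collecting data and then repeat the selected action. Repetition does not increase the violation probability.

For the lower bound, start with readings $Y_q$ at noise $K^{-1/2}$. Add independent standard Gaussian vectors $\zeta_{q,1},\dots,\zeta_{q,K}$ to the seed, and let $\bar\zeta_q$ be their mean. The vectors $Y_q+\zeta_{q,k}-\bar\zeta_q$ are independent with law $\mathcal N(\theta_{b(q)},I)$. Each agent can therefore simulate its part of any learner. Output the action of a uniformly random episode selected by the seed. The risk is at most $\delta$, and the loss is the learner's worst-case regret divided by $K$.

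Set $j=\min\{\lfloor\beta\rfloor,d\}$. Then $\sigma^{\beta-j}\to0$ and $n_j(\sigma^\beta)=o(\sigma^{-2})$. Propositions A.2 and B.1, together with (12), give both limits.

Next suppose $\Lambda_{j-1}=0<\Lambda_j$. Let $K'=\min\{K,\lfloor c\delta^{-2/j}\rfloor\}$, which is positive for small $\delta$. For small enough $c$, Proposition B.1 gives $\mathcal L((K')^{-1/2},\delta)\ge\Lambda_j/2$. Gaps are nonnegative, so
$$\operatorname{Reg}^\star(K,\delta)\ge\operatorname{Reg}^\star(K',\delta)\ge K'\Lambda_j/2.$$
Regret is therefore linear along any subsequence where $K^{j/2}\delta_K$ is bounded.

Conversely, let $B=1$ and $K^{j/2}\delta_K\to\infty$. For each fixed $\epsilon>0$, (11) and monotonicity in $\delta$ give $D(\epsilon,\delta_K)=O(1+\delta_K^{-2/j})=o(K)$. Apply (12) and let $\epsilon\to0$. □

## C Proofs for Isolated Agents

### C.1 Proof of Theorem 5.3

The space $\mathcal M(\theta)$ is the union of the convex sets $\prod_i\Delta(E_i)$ with $\prod_iE_i\subseteq S(\theta)$. A distribution thus lies in the same path component as every action in its support. Two actions in $S(\theta)$ that differ at one agent also lie in the same component.

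**Lemma C.1** (Rules and selections)**.** *Let $X\subseteq\Theta$ be nonempty and compact.*

1. *A rule $f$ robust on $X$ yields a safe selection $p$ on $X$ such that $p(x)$ and $f[x]$ lie in the same component of $\mathcal M(x)$.*
2. *A safe selection $p$ on $X$ yields a rule $f$ robust on $X$ such that $f[x]=p(x)$ whenever $p(x)$ is pure.*

*Proof.* For part 1, cover $X$ by finitely many open $\kappa$-balls with centers $o\in X$. Take a subordinate partition of unity $(\psi_o)$. Let $p_i(x)$ be the law of $f_i(o)$ when $o$ has probability $\psi_o(x)$. Every supported action equals $f(o_1,\dots,o_N)$ with each $o_i$ within $\kappa$ of $x$, so it belongs to $S(x)$. Replacing the $o_i$ by $x$ one at a time connects it to $f[x]$ within $S(x)$.

For part 2, let $f_i(y_i)$ be a most likely action of $p_i$ at a nearest point of $X$ to $y_i$. Define the compact sets
$$X_{\mathbf a}=\{x\in X:\ p_i(x)(a_i)\ge1/(2|\mathcal A|)\text{ for all }i\}.$$
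For small $\kappa$, uniform continuity gives $x\in X_{f(y)}$ whenever $x\in X$ and $\|y-x\|\le\kappa$. Each $X_{\mathbf a}$ lies in the relatively open set $\{\theta:\mathbf a\in S(\theta)\}$. After decreasing $\kappa$, so does its $\kappa$-neighborhood in $\Theta$. Hence $f$ is robust. □

On the finite set $\mathcal T^{(0)}$, select an optimal action in $S(v)$ when $v\in\Theta^\star$ and the fallback otherwise. Lemma C.1 gives $\Lambda_0=0$.

Now fix $j\ge1$ and write $F$ for the right side of (6). Let $\mathcal T_n$ be the $n$th barycentric subdivision of $\mathcal T$, so that $\operatorname{osc}(\mathcal T_n)\to0$.

*The inequality $\Lambda_j\le F$.* Let $p$ be a safe selection on $\mathcal T^{(j)}$. Send each vertex of $\mathcal T_n$ to a vertex of its $\mathcal T$-carrier, and extend linearly to a simplicial map $\phi$. This map takes $\mathcal T_n^{(j)}$ into $\mathcal T^{(j)}$ and keeps each point in its $\mathcal T$-carrier. By (2), $\widetilde p=p\circ\phi$ is a safe selection on $\mathcal T_n^{(j)}$.

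For each vertex $v$ of $\mathcal T_n$, choose a path $\gamma_v:[0,1]\to\mathcal M(v)$ from $\widetilde p(v)$ to an action of least gap in $W_p(v)$. If $x$ has $\mathcal T_n$-coordinate $t\ge1/2$ at $v$, write $x=tv+(1-t)x'$ with $x'$ in the opposite face. Replace $\widetilde p(x)$ by
$$\begin{cases}\widetilde p\big((2t-\tfrac12)v+(\tfrac32-2t)x'\big),&\tfrac12\le t\le\tfrac34,\\[2pt] \gamma_v(4t-3),&\tfrac34\le t\le1.\end{cases}$$
The formulas agree at $t=3/4$. They leave the value unchanged at $t=1/2$, the only place where two modified regions can meet. The new map is therefore continuous, and it is safe by (2).

Lemma C.1 gives a robust rule that attains the least gap in $W_p(v)$ at every vertex. Applying this to an optimal mixture yields $\Lambda_j(\mathcal T_n)\le F$. Inequality (4) then gives $\Lambda_j\le F$.

*The inequality $F\le\Lambda_j$.* Let $f$ be robust on $\mathcal T_n^{(j)}$. Obtain a selection $\widetilde p$ from Lemma C.1, and let $p$ be its restriction to $\mathcal T^{(j)}$. Any vertex $v$ of $\mathcal T_n$ is joined to a vertex of $\mathcal T$ by an edge path inside its $\mathcal T$-carrier. By (2), $\widetilde p$ maps this path into $\mathcal M(v)$. Therefore $f[v]\in W_p(v)$.

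Given $\theta\in\Theta^\star$, let $v$ be the barycenter of its carrier in $\mathcal T_{n-1}$. This is a vertex of $\mathcal T_n$ in $\Theta^\star$, with the same $\mathcal T$-carrier as $\theta$. Hence
$$\min_{\mathbf a\in W_p(\theta)}\operatorname{gap}(\theta,\mathbf a)\le\operatorname{gap}(v,f[v])+\operatorname{osc}(\mathcal T_{n-1}).$$
Average over an optimal mixture for $\Lambda_j(\mathcal T_n)$, take the supremum over $\theta$, and let $n\to\infty$. □

### C.2 Proof of Proposition 5.5

Put $\gamma=(M\delta)^{1/N}$. We may assume $|\mathcal A|\gamma<1$, since otherwise the claim is trivial. Condition on the seed. The action law is a product $p(\theta)$ with unsafe mass at most $M\delta$. It is continuous because Gaussian laws are continuous in total variation.

Normalize the weights $[p_i(\theta)(a_i)-\gamma]_+$ to obtain $p_i'(\theta)$. The product $p'$ is continuous and within total variation distance $N|\mathcal A|\gamma$ of $p$.

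An action supported by $p'(\theta)$ has probability greater than $\gamma^N=M\delta$ under $p(\theta')$ for all $\theta'$ near $\theta$. It must be safe at those parameters. Thus $p'$ is a safe selection on $\Theta=\mathcal T^{(d)}$. Following the segment from $\theta$ to a vertex of its carrier shows that the support of $p'(\theta)$ lies in $W_{p'}(\theta)$. Average over the seed and apply (6). □

## D Proof of Theorem 5.4

Known constraints below are represented by the constants $\pm1$. Constraints that do not apply to an action take the value $-1$.

### D.1 The rod game

A safe product distribution either waits surely or never waits. On a connected set, a safe selection is therefore the constant fallback or pushes everywhere.

Put $\rho=1/(16\sqrt n)$. Suppose $e(x)\perp x$ is a continuous unit vector field on $X\subseteq\Theta$. Give the two agents' directions probabilities proportional to
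$$[2\rho-\|a_1-e(x)\|_2]_+\qquad\text{and}\qquad[2\rho-\|a_2+e(x)\|_2]_+ .$$
Supported pairs satisfy $|\langle x,a_i\rangle|\le1/8$ and $\langle a_1,a_2\rangle\le-1+8\rho^2<-1/2$. By (1), this is a safe selection with reward one. Taking $X$ to be a point verifies Assumption 3.2.

For even $n$, normalize $(-x_2,x_1,\dots,-x_n,x_{n-1})$ to obtain such a field on $\Theta$. Thus $\Lambda_d=0$. Every push is unsafe at some parameter, so $\Lambda_\infty=1$.

For odd $n$, identify $\Theta$ radially with the sphere. The skeleton $\mathcal T^{(n-2)}$ misses a point, so stereographic coordinates provide a unit tangent field on it. Hence $\Lambda_{n-2}=0$.

Suppose a pushing selection existed on all of $\Theta$, and put $\bar a(x)=\mathbb E_{p_1(x)}a_1$. The last constraint in (1) gives $\|\bar a(x)\|_2\ge1/2$. Since $\|x\|_2\ge1$, the first bounds its radial component by $1/4$. Its tangential component is then continuous and never zero. An even-dimensional sphere has no such field [20, Theorem 2.28]. Only the fallback selection remains, so $\Lambda_{n-1}=1$. Theorem 5.1 gives both stated rates. □

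### D.2 Colorless tasks

We use the following characterization ([13, Chapter 5], also stated in [14, Theorem 1]). A colorless task tolerates $j$ crashes exactly when there is a continuous map $F:|\mathcal I^{(j)}|\to|\mathcal O|$ with $F(|\tau|)\subseteq|\Phi(\tau)|$ for every simplex $\tau$ of $\mathcal I^{(j)}$. Such a map is *carried by* $\Phi$.

Let $\mathcal I$ have $n$ vertices, and let $\Theta=|\mathcal I|\subset\mathbb R^n$ be its standard realization. Either agent may wait. Otherwise, agent 1 chooses a vertex $o$ of $\mathcal O$, and agent 2 chooses a pair $(\tau,s)$ with $\tau\in\mathcal I$ and $s\in\Phi(\tau)$. Joint waiting is the fallback, and waiting alone is unsafe. The remaining actions are safe when
$$o\in s,\qquad\theta_v\ge\frac1{2n}\quad\text{for every }v\in\tau.$$
The reward is one unless agent 1 waits, in which case it is zero. Some coordinate of $\theta$ is at least $1/n$, so Assumption 3.2 holds. Every nonfallback action is unsafe somewhere, so $\Lambda_\infty=1$.

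Choose a mesh $\mathcal T$ subdividing $\mathcal I$ with cell diameters below $1/(4n)$. For $j\ge1$, its skeleton is connected. A safe selection on it therefore always waits or never waits.

Suppose $p$ never waits. For any $(\tau,s)$ supported by $p_2(x)$, the support of $p_1(x)$ lies in $s\in\Phi(\tau)$. Moreover, $\tau$ is a face of the $\mathcal I$-carrier of $x$. Regarding $p_1(x)$ as a point of $|\mathcal O|$ gives a map carried by $\Phi$ on $|\mathcal I^{(j)}|\subseteq\mathcal T^{(j)}$. If the task does not tolerate $j$ crashes, only the fallback selection exists, and (6) gives $\Lambda_j=1$.

Conversely, let $F$ be carried by $\Phi$. Send each vertex of $\mathcal T$ to an index of its largest coordinate, and extend to a simplicial map $\phi:\mathcal T\to\mathcal I$. Every $v\in\operatorname{supp}\phi(x)$ satisfies $x_v>3/(4n)$.

Define a rule as follows. Agent $i$ projects its reading to a nearest point $x_i\in\mathcal T^{(j)}$. Agent 1 chooses a vertex of largest weight in $F(\phi(x_1))$. Agent 2 chooses
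$$\big(\operatorname{supp}\phi(x_2),\ \operatorname{supp}F(\phi(x_2))\big).$$
When $x_1$ and $x_2$ are sufficiently close, uniform continuity puts the first agent's vertex in the second agent's output simplex. The coordinate constraints have slack greater than $1/(4n)$ at $x_2$. The rule is thus robust on $\mathcal T^{(j)}$ and never waits. Since $\operatorname{osc}(\mathcal T)=0$, inequality (4) gives $\Lambda_j=0$. □

### D.3 Arbitrary staircases

Let $\mathcal I$ be a $d$-simplex. For $k\in[d]$, the $k$-set agreement task has $\mathcal O=\mathcal I^{(k-1)}$ and $\Phi(\tau)=\tau^{(k-1)}$.

If $j<k$, inclusion is a carried map on $\mathcal I^{(j)}$. If $j\ge k$, a carried map would send a $k$-face into its boundary while preserving every proper face. Its boundary restriction would be null-homotopic and also homotopic to the identity by straight lines. This is impossible, since a sphere is not contractible.

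Take the disjoint union of the nonwaiting action sets from Appendix D.2 for these $d$ tasks, and add waiting. Require both agents to choose the same task or both to wait. The reward is $1-\lambda_{k-1}$ when agent 1 chooses task $k$, and $1-\lambda_d$ when it waits. Task 1 gives $V^\star=1$ and verifies Assumption 3.2.

For $j\ge1$, a safe selection on the connected set $\mathcal T^{(j)}$ stays in one task or always waits. The same holds for its sets $W_p(\theta)$. By Appendix D.2 and Lemma C.1, task $k$ admits a selection exactly when $k>j$. Formula (6) gives $\Lambda_j=\lambda_j$, and Theorem 5.3 gives $\Lambda_0=0$. □

### D.4 Undecidability

In a loop agreement task, $\mathcal I$ is a triangle. The map $\Phi$ sends its vertices to three vertices of a finite complex $\mathcal O$, its edges to paths joining them, and the triangle to $\mathcal O$. It is undecidable whether such a task has a wait-free read/write protocol for three processes, that is, whether it tolerates two crashes [15, 16].

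Parametrizing the three paths gives a carried map on $\mathcal I^{(1)}$. The rational game from Appendix D.2 therefore has $\Lambda_0=\Lambda_1=0$ and $\Lambda_\infty=1$. Its level $\Lambda_2$ is zero if the task tolerates two crashes and one otherwise. By Theorem 5.1, $D(1/2,\delta)$ is $\Theta(\log(1/\delta))$ in the first case and $\Theta(1/\delta)$ in the second. An algorithm distinguishing these rates would decide loop agreement. □
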